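# Gaussian approximation of the empirical covariance function on the sphere, flat triangles and sum-free sets of angles

Claude

*Autonomous unpublished manuscript*

**Abstract:** An isotropic Gaussian field is observed once on the whole two-dimensional sphere, and its empirical covariance function is recorded on a set $A$ of angles. We ask how far the law of this curve is from a Gaussian law. For spectra with regular polynomial decay, such as the Laplace–Beltrami model, we express the square root of the relative entropy, up to an error bounded uniformly in $A$, by a logarithmic integral over flat spherical triangles. If the integral is finite, the law is absolutely continuous with respect to its Gaussian approximation. Otherwise it is singular with respect to every Gaussian measure. An interval of angles $[a,a']$ is of the first kind exactly when $a'\le 2a$ and $120^\circ$ is not an interior point. No closed set of total length above $60^\circ$ is of the first kind.

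**MSC 2020 subject classifications:** Primary 60G60, 60G30; secondary 62M30, 42C10.

**Keywords and phrases:** Cosmic variance, Rosenblatt-type distribution, relative entropy, absolute continuity, sum-free set.

**Contents.** 1 Introduction. 2 Preliminaries. 3 Entropy and the third cumulant. 4 Multipoles seen from a set of angles. 5 Flat triangles. 6 Distance to the Gaussian law. 7 Conclusion. A Examples. B Some formulae.

## 1. Introduction

Let $T$ be a centered isotropic Gaussian field on the unit sphere $\mathbb S_2$, with covariance function $\mathcal C(\cos\gamma)$. From one realization, $\mathcal C(\cos\gamma)$ is estimated by the average $\widehat{\mathcal C}(\cos\gamma)$ of $T(x)T(y)$ over all pairs of points at angle $\gamma$. Leonenko, Taqqu and Terdik [13], following Roy [18], studied the error
$$R(\gamma)=\widehat{\mathcal C}(\cos\gamma)-\mathcal C(\cos\gamma).$$
They found that it has a Rosenblatt-type distribution, and that at a fixed angle the part $R_M$ carried by the multipoles $\ell\ge M$ is asymptotically normal. This suggests that non-Gaussianity, like cosmic variance, comes from a few low multipoles.

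In applications the curve is used on a whole range of angles, for instance from $60^\circ$ to $180^\circ$ for the cosmic microwave background [20]. We therefore ask: *on which sets $A$ of angles does a single curve $(R(\gamma))_{\gamma\in A}$ reveal with certainty that it is not Gaussian?*

The answer depends on the additive structure of $A$. Call three angles a *flat triangle* if they are the sides of a triangle inscribed in a great circle. This means that one is the sum of the other two, or that all three add up to $2\pi$. Let $d(x)$ be the distance from $x\in\mathbb R$ to $(A\cup -A)+2\pi\mathbb Z$, and put
$$J(A)=\frac1{4\pi^2}\int_{-\pi}^{\pi}\!\int_{-\pi}^{\pi}\log\frac{\pi}{\max\{d(x),d(y),d(x+y)\}}\,dx\,dy\in[0,\infty]. \tag{1.1}$$
Let $\operatorname{Ent}(A)$ be the relative entropy of $(R(\gamma))_{\gamma\in A}$ with respect to the Gaussian process with the same mean and covariance. For spectra with regular polynomial decay (the Assumption of Section 2), we prove
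$$\sqrt{3\operatorname{Ent}(A)}=\sqrt{J(A)}+O(1),\qquad\text{uniformly over all nonempty }A\subset[0,\pi]. \tag{1.2}$$
When $J(A)=\infty$, the law is singular with respect to every Gaussian measure, and it remains so after any finite number of low multipoles is removed. For example, the law is absolutely continuous with respect to its Gaussian approximation on $[60^\circ,120^\circ]$ and on $[120^\circ,180^\circ]$. It is singular on their union, and also on $[119^\circ,121^\circ]$.

The joint characteristic function at finitely many angles is given in [13]. See [11] for flat geometry and [17] for masked skies. Constraints on the support which exclude an exactly Gaussian likelihood appear in [19]. Recent minimax theory for this model [15] concerns the risk of spectral estimators. These works do not determine how the distance to the Gaussian law behaves as the number of angles grows, and the question above does not seem to have been raised.

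The closest analogue we know is the comparison of Wishart and Gaussian matrices. There, signed triangles provide a test [3], and the triangles of a mask help to decide whether the visible entries look Gaussian [2]. Our cubic statistic is modelled on that test. We also use the projection of scores, as in [9]. That method has recently given dimension-free entropy bounds for sums of i.i.d. vectors [14], whereas we need a two-sided estimate for an arbitrary projection. Finally, $J(A)<\infty$ is a three-point version of the Beurling–Carleson condition $\int\log d>-\infty$, see [6].

Section 2 fixes the notation. Section 3 reduces the entropy to the norm of a third cumulant. Section 4 identifies the part of each multipole that is visible from $A$, and Section 5 evaluates the cumulant. The main results, Theorems 6.1 and 6.2, are in Section 6, and Section 7 concludes. Examples and classical formulae are collected in the appendices.

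## 2. Preliminaries

Let $f_\ell$ be the angular spectrum of $T$ and $P_\ell$ the Legendre polynomials. Write
$$\lambda_\ell=\ell+\tfrac12,\qquad \epsilon_\ell=\lambda_\ell^{-1/2},\qquad p_\ell=\sqrt{\lambda_\ell}\,P_\ell .$$
By [13, Theorem 3.1 and (4.6)],
$$R(\gamma)=\frac1{2\pi}\sum_{\ell\ge0}f_\ell\,p_\ell(\cos\gamma)X_\ell,\qquad X_\ell=\epsilon_\ell(\Gamma_\ell-\lambda_\ell), \tag{2.1}$$
where the $\Gamma_\ell$ are independent Gamma variables with shape $\lambda_\ell$ and scale 1. The first four cumulants of $X_\ell$ are $0,1,2\epsilon_\ell,6\epsilon_\ell^2$, and each moment is bounded uniformly in $\ell$. The basic fact is that
$$\sum\epsilon_\ell^2=\infty,\qquad\sum\epsilon_\ell^4<\infty .$$

Let $G$ be the series (2.1) with independent standard normal variables in place of the $X_\ell$. For nonempty $A\subset[0,\pi]$, let $\mu_A$ and $\nu_A$ be the laws of $R$ and $G$ on $\mathbb R^A$ with the product $\sigma$-field. Then
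$$\operatorname{Ent}(A)=\int\log\frac{d\mu_A}{d\nu_A}\,d\mu_A$$
if $\mu_A\ll\nu_A$, and $\operatorname{Ent}(A)=\infty$ otherwise. It is the supremum of $\operatorname{Ent}(A')$ over finite $A'\subset A$.

**Assumption.** *The $f_\ell$ are positive, $\sum\lambda_\ell f_\ell<\infty$, and there is an integer $b\ge1$ such that for all $j\ge\ell$*
$$(\lambda_\ell/\lambda_j)^b\le f_j/f_\ell\le(\lambda_j/\lambda_\ell)^b,\qquad \lambda_jf_j\le b\,\lambda_\ell f_\ell. \tag{2.2}$$

From now on $C$ denotes a constant depending only on $b$.

**Example 2.1.** The Assumption holds for every positive spectrum with $f_\ell=c\,\ell^{-\alpha}(1+O(1/\ell))$ and $\alpha>2$. This includes the Whittle–Matérn spectra $(\ell(\ell+1)+c^2)^{-s}$ with $s>1$ and $c\neq0$. The case $s=2$ is the Laplace–Beltrami model of [13].

The functions $\phi_\ell(\theta)=\sqrt{\sin\theta}\,p_\ell(\cos\theta)$ form an orthonormal basis of $L^2(0,\pi)$. We write $g_\ell=\langle g,\phi_\ell\rangle$. For a finite-dimensional subspace $H\subset L^2(0,\pi)$ with orthogonal projection $\Pi$, put
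$$w_\ell=\Pi\phi_\ell,\qquad Y=\sum X_\ell w_\ell,\qquad \tau=\sum\epsilon_\ell\,w_\ell^{\otimes3}=\tfrac12\mathbb E\,Y^{\otimes3},\qquad K(H)=\|\tau\|.$$
Tensors carry the Hilbert–Schmidt norm. We have
$$\sum w_\ell\otimes w_\ell=\mathrm{Id}_H,\qquad \Big|\sum a_\ell w_\ell\Big|^2\le\sum a_\ell^2. \tag{2.3}$$

Let $\operatorname{Ent}(H)$ be the relative entropy of $Y$ with respect to the standard normal law on $H$. If $H'\subset H$ has codimension $m$, then
$$\operatorname{Ent}(H')\le\operatorname{Ent}(H),\qquad K(H')^2\le K(H)^2\le K(H')^2+6m. \tag{2.4}$$
For the last inequality, note that $\tau$ is the restriction to $H$ of the form $\sum\epsilon_\ell g_\ell g'_\ell g''_\ell$. Fixing one argument at a unit vector $g$ leaves a bilinear form of squared norm at most $\sum\epsilon_\ell^2g_\ell^2\le2$.

For finite $A$, let $H_A$ be the span of the vectors $\sum_\ell f_\ell p_\ell(\cos\gamma)\phi_\ell$, $\gamma\in A$. The laws $\mu_A$ and $\nu_A$ are the images of $Y$ and of a standard normal vector under the same injective linear map. Hence $\operatorname{Ent}(A)=\operatorname{Ent}(H_A)$. Also, $g\perp H_A$ if and only if the continuous function
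$$u_g(t)=\sum f_\ell g_\ell p_\ell(t),\qquad -1\le t\le 1, \tag{2.5}$$
vanishes at $t=\cos\gamma$ for all $\gamma\in A$.

Finally, for measurable $B\subset[0,\pi]$, let $\Lambda(B)$ be the probability that $x$, $y$ and $x+y$ all lie in $B\cup-B$, where $x,y$ are independent and uniform on $\mathbb R/2\pi\mathbb Z$. With $A_\delta=\{\theta\in[0,\pi]:d(\theta)\le\delta\}$,
$$J(A)=\int_0^\pi\Lambda(A_\delta)\frac{d\delta}\delta,\qquad |\Lambda(B)-\Lambda(B')|\le\frac3\pi|B\triangle B'|. \tag{2.6}$$

## 3. Entropy and the third cumulant

The results of this section do not involve the spectrum, and their constants are absolute.

**Theorem 3.1.** *For every finite-dimensional subspace $H$,*
$$\big|\sqrt{3\operatorname{Ent}(H)}-K(H)\big|\le C.$$

*Proof.* Suppose first that $H$ is orthogonal to $V=\operatorname{span}(\phi_0,\dots,\phi_4)$, so that only indices $\ell\ge5$ occur. Write $K=K(H)$.

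*Step 1. Scores.* The density of $X_\ell$ is proportional to $(1+\epsilon_\ell x)^{\lambda_\ell-1}e^{-x/\epsilon_\ell}$. Integration by parts gives, for smooth $\varphi$ with $\varphi,\varphi'$ of polynomial growth,
$$\mathbb E[(X_\ell-\eta_\ell)\varphi(X_\ell)]=\mathbb E\varphi'(X_\ell),\qquad \eta_\ell=\frac{\epsilon_\ell(X_\ell^2-1)}{1+\epsilon_\ell X_\ell}. \tag{3.1}$$
In particular $\mathbb E\eta_\ell=0$. Since $\lambda_\ell\ge11/2$, the moments $\mathbb E(1+\epsilon_\ell X_\ell)^{-5}=\lambda_\ell^5/\prod_{i=1}^5(\lambda_\ell-i)$ are bounded. Hölder's inequality yields
$$\|\eta_\ell\|_4\le C\epsilon_\ell,\qquad \|\eta_\ell-\epsilon_\ell(X_\ell^2-1)\|_2=\epsilon_\ell\|X_\ell\eta_\ell\|_2\le C\epsilon_\ell^2. \tag{3.2}$$

For $0<r<1$ let $Y_r=rY+\sqrt{1-r^2}\,Z$, where $Z$ is an independent standard normal vector in $H$. Put $\zeta=\sum\eta_\ell w_\ell$. Integrating by parts in each $X_\ell$ and in $Z$, and using (2.3), we get for $\varphi\in C_c^\infty(H)$
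$$\mathbb E[(Y_r-r\zeta)\varphi(Y_r)]=\mathbb E\nabla\varphi(Y_r). \tag{3.3}$$
Thus the score of $Y_r$ relative to the standard normal law is $r\,\mathbb E[\zeta\mid Y_r]$. The relative Fisher information is $I_r=r^2\,\mathbb E|\mathbb E[\zeta\mid Y_r]|^2$.

*Step 2. A conditional second moment.* Fix $\ell$ and put
$$v=rw_\ell,\qquad y_\ell=\langle v,Y_r\rangle,\qquad \xi_\ell=\eta_\ell-r\langle v,\zeta\rangle,$$
$$\Delta=X_\ell-y_\ell-\xi_\ell=(X_\ell-\eta_\ell)-\langle v,Y_r-r\zeta\rangle .$$
By (3.1) and (3.3), $\mathbb E[\Delta\varphi(Y_r)]=0$. Repeat these integrations by parts with $X_\ell\varphi(Y_r)$ in place of $\varphi(Y_r)$. The terms containing $\nabla\varphi$ cancel again, and we obtain
$$\mathbb E[\Delta X_\ell\varphi(Y_r)]=(1-|v|^2)\,\mathbb E\varphi(Y_r).$$
Hence $\mathbb E[\Delta(X_\ell+y_\ell)\mid Y_r]=1-|v|^2$, which is the same as
$$\mathbb E[X_\ell^2-1\mid Y_r]=y_\ell^2-|v|^2+\mathbb E[\xi_\ell(X_\ell+y_\ell)\mid Y_r]. \tag{3.4}$$

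Now $\xi_\ell=\sum_jq_{\ell j}\eta_j$, where $(q_{\ell j})$ is the matrix of the symmetric contraction $\mathrm{Id}-r^2\Pi$. Independent centered variables satisfy $\|\sum U_j\|_4^2\le\sqrt3\sum\|U_j\|_4^2$. Therefore $\|\xi_\ell\|_4^2\le C\sum_jq_{\ell j}^2\epsilon_j^2$ and $\|X_\ell+y_\ell\|_4\le C$. By (3.2) and (3.4),
$$\mathbb E[\eta_\ell\mid Y_r]=\epsilon_\ell(y_\ell^2-|v|^2)+e_\ell,$$
where
$$\sum_\ell\mathbb Ee_\ell^2\le C\sum_\ell\epsilon_\ell^4+C\sum_{\ell,j}\epsilon_\ell^2q_{\ell j}^2\epsilon_j^2\le C\sum_\ell\epsilon_\ell^4\le C .$$
Here we used $2\epsilon_\ell^2\epsilon_j^2\le\epsilon_\ell^4+\epsilon_j^4$. By (2.3), the score is within $Cr$, in $L^2$, of $r^3Q$, where
$$Q=\sum_\ell\epsilon_\ell\big(\langle w_\ell,Y_r\rangle^2-|w_\ell|^2\big)w_\ell .$$

*Step 3. Integration.* Each coordinate of $Q$ is a centered quadratic form in independent variables. The variance formula for such forms gives
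$$\mathbb E|Q|^2=2K^2+6r^4\sum_j\epsilon_j^2\Big|\sum_\ell\epsilon_\ell\langle w_\ell,w_j\rangle^2w_\ell\Big|^2 .$$
By (2.3), the last sum is at most $\sum_{j,\ell}\epsilon_j^2\epsilon_\ell^2\langle w_\ell,w_j\rangle^2\le\sum\epsilon_\ell^4$. Consequently
$$|\sqrt{I_r}-\sqrt2\,r^3K|\le Cr.$$
De Bruijn's identity [1, 5] states that $\operatorname{Ent}(H)=\int_0^1I_r\,dr/r$. Since $\int_0^12r^5dr=1/3$, the triangle inequality in $L^2(dr/r)$ proves the claim.

*Step 4. The low multipoles.* For general $H$, put $H_-=H\cap V^\perp$ and $H_+=(H+V)\cap V^\perp$. By (2.4) and independence,
$$\operatorname{Ent}(H_-)\le\operatorname{Ent}(H)\le\operatorname{Ent}(V)+\operatorname{Ent}(H_+).$$
The constant $\operatorname{Ent}(V)$ is finite because Gamma laws have finite differential entropy. The spaces $H_-,H,H_+$ have codimension at most 10 in $H+V$, so by (2.4) their values of $K$ differ by at most $C$. Apply the first case to $H_\pm$. $\square$

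A large third cumulant can be detected from one observation.

**Proposition 3.2.** *In orthonormal coordinates on $H$, let*
$$S(y)=\sum_{a,a',a''}\tau_{aa'a''}\,y_ay_{a'}y_{a''}-3\sum_{a,a'}\tau_{aaa'}\,y_{a'} .$$
*Let $Z$ be standard normal on $H$ and $K=K(H)$. Then $\mathbb ES(Z)=0$ and $\mathbb ES(Y)=2K^2$, and both variances are at most $CK^2$.*

*Proof.* The means follow from $\mathbb EY^{\otimes3}=2\tau$. Put $\sigma_{ijk}=\langle\tau,w_i\otimes w_j\otimes w_k\rangle$, so that $\sum\sigma_{ijk}^2=K^2$. By (2.3),
$$S(Y)=\sum_{i,j,k\text{ distinct}}\sigma_{ijk}X_iX_jX_k+3\sum_{i\ne k}\sigma_{iik}(X_i^2-1)X_k+\sum_i\sigma_{iii}(X_i^3-3X_i).$$
Terms with different sets of indices are uncorrelated. Each set occurs at most six times, and the moments are bounded. The same expansion applies to $Z$. $\square$

## 4. Multipoles seen from a set of angles

In this section $A$ is finite and contains $0$ and $\pi$, and $\Pi$ is the projection onto $H_A$. The components of $(0,\pi)\setminus A$ are called *gaps*. We show that, up to a summable error, $\Pi$ keeps the part of $\phi_\ell$ that lies within one wavelength of $A$.

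**Theorem 4.1.** *Under the Assumption,*
$$\sum_{\ell\ge0}\epsilon_\ell^2\,\big\|\Pi\phi_\ell-\mathbf 1_{\{\lambda_\ell d\le1\}}\phi_\ell\big\|^2\le C .$$

*Proof.* Fix $\ell$ and write $\lambda=\lambda_\ell$. Call a gap $I$ *long* if $|I|>1/\lambda$, and *short* otherwise. Put
$$m_\ell=\frac{1+\#\{\text{long gaps}\}}{\lambda}+\lambda^2\sum_{I\text{ short}}|I|^3 .$$
A given gap $I$ contributes to $\sum_\ell m_\ell/\lambda_\ell$ the amount
$$\sum_{\lambda_\ell>1/|I|}\lambda_\ell^{-2}+|I|^3\sum_{\lambda_\ell\le1/|I|}\lambda_\ell\le C|I| .$$
Thus $\sum m_\ell/\lambda_\ell\le C$, and it suffices to bound the squared norm in the theorem by $Cm_\ell$.

*Step 1. Cutoffs.* Let $\Theta$ consist of $0$, $\pi$ and the endpoints of the long gaps. Let $W$ be the closed $8b/\lambda$-neighborhood of $\Theta$, so that $|W|\le Cm_\ell$. By mollifying an indicator, choose a smooth function $0\le\chi\le1$ that equals 1 off $W$, is supported at distance at least $4b/\lambda$ from $\Theta$, and satisfies $|\chi^{(i)}|\le C_i\lambda^i$.

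Write $\chi=\chi_0+\chi_1$, where $\chi_1$ is the part supported in the long gaps. Put $\psi_i=\chi_i\phi_\ell$ for $i=0,1$. Off $W$ we have $\chi_0=\mathbf 1_{\{\lambda d\le1\}}$, and $\phi_\ell$ is uniformly bounded. It is therefore enough to prove
$$\|\Pi\psi_1\|^2\le Cm_\ell,\qquad\|(\mathrm{Id}-\Pi)\psi_0\|^2\le Cm_\ell. \tag{4.1}$$

*Step 2. Approximate eigenfunctions.* Let $\psi$ be $\psi_0$ or $\psi_1$, and let $L$ be the operator in (B.1). By (B.2), the function $\lambda^{-4b}L^{2b}\psi-\psi$ is bounded by $C$, and it vanishes off $W$. With $\rho_j=\lambda_j/\lambda$, Parseval's identity gives
$$\sum_j(\rho_j^{4b}-1)^2\langle\psi,\phi_j\rangle^2\le Cm_\ell .$$
The Assumption implies
$$|f_\ell/f_j-1|\le C|\rho_j^{4b}-1|,\qquad|\rho_j^{2b}f_j/f_\ell-1|\le|\rho_j^{4b}-1| .$$
For the first bound, use the first condition in (2.2) when $\rho_j\ge1/2$, and $f_\ell/f_j\le b$ otherwise. For the second, note that $\rho_j^{2b}f_j/f_\ell$ lies between $\rho_j^b$ and $\rho_j^{3b}$.

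Define $F$ by $F\phi_j=f_j\phi_j$, and put $\tilde\psi=\lambda^{-2b}L^b\psi$. Then
$$\|f_\ell F^{-1}\psi-\psi\|^2\le Cm_\ell,\qquad\|f_\ell^{-1}F\tilde\psi-\psi\|^2\le Cm_\ell. \tag{4.2}$$
The function $\tilde\psi$ is bounded by $C$ and is supported in the support of $\psi$. Note also that $Fg(\theta)=\sqrt{\sin\theta}\,u_g(\cos\theta)$.

*Step 3. Long gaps.* The function $\psi_1$ vanishes near $A$. By (2.5), $F^{-1}\psi_1$ is orthogonal to $H_A$. So (4.2) gives the first half of (4.1).

*Step 4. Short gaps.* Let $g\perp H_A$ with $\|g\|=1$. Put $h=u_g/f_\ell$ and $U(\theta)=h(\cos\theta)$, so that $U=0$ on $A$. Let $\Omega$ be the support of $\chi_0$. By (4.2),
$$|\langle g,\psi_0\rangle|\le C\sqrt{m_\ell}+C\int_\Omega|U|\sqrt{\sin\theta}\,d\theta. \tag{4.3}$$
Split the series for $h$ as $h_1+h_2$, where $h_1$ contains the indices $j\le\ell$. By (B.4) and (2.2),
$$\int_{-1}^1(1-t^2)^b|h_1^{(b)}|^2dt\le\lambda^{2b},\qquad\int_{-1}^1(1-t^2)|h_2'|^2dt\le b^2\lambda^2. \tag{4.4}$$

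We use an elementary inequality for functions with scattered zeros, in the spirit of [16]. Suppose that $h_1+h_2$ has $b$ zeros in an interval $E$, at mutual distances at least $|E|/C$. Then
$$\int_E|(h_1+h_2)'|^2\le C\int_E\Big(|E|^{2b-2}|h_1^{(b)}|^2+|h_2'|^2\Big). \tag{4.5}$$
To see this, rescale to $E=[0,1]$. Subtract from $h_1+h_2$ the Taylor polynomial of $h_1$ of degree $b-1$ and the constant $h_2(0)$. The remainder is bounded, in the supremum norm and in $W^{1,2}$, by the square root of the right side. The subtracted polynomial is then bounded in the same way, by Lagrange interpolation at the zeros.

Take a maximal $1/\lambda$-separated set $\{\theta_i\}$ in $\Omega$, and let $B_i=[\theta_i-2b/\lambda,\theta_i+2b/\lambda]$. These intervals have bounded overlap and meet no long gap. On $B_i$, $\sin\theta$ is comparable to $\sin\theta_i$. Every closed subinterval of $B_i$ of length $1/\lambda$ meets $A$.

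Hence (4.5) applies to $E=\cos B_i$, whose length is comparable to $\sin\theta_i/\lambda$. Multiply by $\sin^2\theta_i$, sum over $i$ and use (4.4). This gives
$$\int_{\bigcup B_i}|U'|^2\sin\theta\,d\theta\le C\lambda^2 .$$

A gap $I$ that meets $\Omega$ is short and lies in some $B_i$. Since $U$ vanishes at its endpoints,
$$\int_I|U|\sqrt{\sin\theta}\,d\theta\le C|I|^{3/2}\Big(\int_I|U'|^2\sin\theta\,d\theta\Big)^{1/2}.$$
By the Cauchy–Schwarz inequality, the integral in (4.3) is at most $C\lambda(\sum_{I\text{ short}}|I|^3)^{1/2}\le C\sqrt{m_\ell}$. Taking the supremum over $g$ completes the proof of (4.1). $\square$

## 5. Flat triangles

We can now evaluate the third cumulant.

**Theorem 5.1.** *Under the Assumption, for every finite nonempty $A\subset[0,\pi]$,*
$$\big|K(H_A)-\sqrt{J(A)}\big|\le C.$$

*Proof.* By (2.4) and (2.6), adding $0$ and $\pi$ to $A$ changes $K(H_A)^2$ and $J(A)$ by bounded amounts. So assume that $0,\pi\in A$.

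*Step 1. An explicit kernel.* Let
$$c_\ell(\theta)=\sqrt{2/\pi}\,\cos(\lambda_\ell\theta-\pi/4),\qquad t_\ell=\mathbf 1_{\{\lambda_\ell d\le1\}}c_\ell .$$
Theorem 4.1 and (B.3) give $\sum\epsilon_\ell^2\|w_\ell-t_\ell\|^2\le C$.

At each $\theta$, the sum $\sum a_\ell t_\ell(\theta)$ is a partial sum of $\sum a_\ell c_\ell(\theta)$. By the maximal inequality (B.5), $\|\sum a_\ell t_\ell\|^2\le C\sum a_\ell^2$. Expanding in an orthonormal basis, we deduce that
$$\Big\|\sum z_\ell\otimes t_\ell\Big\|^2\le C\sum\|z_\ell\|^2$$
for any vectors $z_\ell$ in a Hilbert space. By (2.3), the same is true with $w_\ell$ in place of $t_\ell$. Apply this to each term of
$$w^{\otimes3}-t^{\otimes3}=(w-t)\otimes w\otimes w+t\otimes(w-t)\otimes w+t\otimes t\otimes(w-t).$$
We find that $|K(H_A)-\|\Phi\||\le C$, where $\Phi=\sum\epsilon_\ell t_\ell^{\otimes3}\in L^2((0,\pi)^3)$.

Put $D=\max\{d(x),d(y),d(z)\}$, which is positive almost everywhere, and
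$$s_0=2\pi-x-y-z,\quad s_1=x+y-z,\quad s_2=x-y+z,\quad s_3=-x+y+z .$$
The flat triangles are the points where some $s_i$ vanishes. Expand the product of three cosines, and use that $2\lambda_\ell$ is odd for the term with $s_0$. This gives
$$\Phi=\frac1{\sqrt{2\pi^3}}\sum_{i=0}^3\Sigma(s_i,D),\qquad\Sigma(s,D)=\sum_{\lambda_\ell\le1/D}\lambda_\ell^{-1/2}\cos(\lambda_\ell s-\pi/4). \tag{5.1}$$

*Step 2. The singular part.* Let $\Psi(s,D)=\sqrt{\pi/s}$ if $D\le s\le\pi$, and $\Psi(s,D)=0$ otherwise. For $|s|\le\pi$,
$$|\Sigma(s,D)-\Psi(s,D)|\le C+\frac{C\sqrt D}{D+|s|}. \tag{5.2}$$
If $|s|<D$, this is the trivial bound $CD^{-1/2}$. If $|s|\ge D$, it follows from (B.6), because summation by parts bounds the omitted tail by $C\sqrt D/|s|$. For $\pi<s<2\pi$, antiperiodicity and (5.2) give $|\Sigma(s,D)|\le C(2\pi-s)^{-1/2}$.

These errors are bounded in $L^2((0,\pi)^3)$. Indeed, $2\pi-s_i$ is the $\ell^1$-distance to a vertex of the cube, so its reciprocal is integrable. Moreover,
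$$\frac D{(D+|s_i|)^2}\le\sum_{u\in\{x,y,z\}}\frac{d(u)}{(d(u)+|s_i|)^2}.$$
Each term on the right has integral at most 2 with respect to a variable other than $u$.

Write $\Psi_i=\Psi(s_i,D)$. For $i\ne j$ we have $\int\Psi_i\Psi_j\le\pi\int|s_is_j|^{-1/2}\le C$, since the gradients of $s_i$ and $s_j$ are linearly independent. Therefore
$$\|\Phi\|=\Big(\frac1{2\pi^3}\sum_{i=0}^3\|\Psi_i\|^2\Big)^{1/2}+O(1). \tag{5.3}$$

*Step 3. The logarithmic integral.* Use $(x,y,s_1)$ as coordinates. Then $\|\Psi_1\|^2=\pi\int_0^\pi a(s)\,ds/s$, where $a(s)$ is the area of
$$\big\{(x,y)\in(0,\pi)^2:\ 0<x+y-s<\pi,\ \ \max\{d(x),d(y),d(x+y-s)\}\le s\big\}.$$

Let $N(\delta)$ be the number of gaps longer than $\delta$. On $\mathbb R/2\pi\mathbb Z$, the set $\{d\le s\}$ has $4N(2s)$ boundary points. It thus differs from its translate by $s$ in measure at most $4sN(2s)$. Replacing $x+y-s$ by $x+y$ in both places changes $a(s)$ by at most $Cs(1+N(2s))$. Since $\int_0^\pi N(2s)\,ds=\pi/2$, we conclude that
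$$\|\Psi_1\|^2=\pi J_1+O(1),$$
where $J_1$ is the integral of the logarithm in (1.1) over $\{x,y>0,\ x+y<\pi\}$.

By symmetry the same holds for $\Psi_2$ and $\Psi_3$. For $\Psi_0$ we have $d(z)=d(x+y+s_0)$. The same argument gives $\|\Psi_0\|^2=\pi J_0+O(1)$, where $J_0$ is the integral over $\{x,y<\pi,\ x+y>\pi\}$.

In (1.1), each quadrant with $xy>0$ contributes $J_0+J_1$, and each of the other two contributes $2J_1$. So $J_0+3J_1=2\pi^2J(A)$, and (5.3) proves the theorem. $\square$

## 6. Distance to the Gaussian law

The Assumption is in force throughout this section.

**Theorem 6.1.** *For every nonempty $A\subset[0,\pi]$, the quantities $\operatorname{Ent}(A)$ and $J(A)$ are both finite or both infinite. In the finite case,*
$$\big|\sqrt{3\operatorname{Ent}(A)}-\sqrt{J(A)}\big|\le C,$$
*where $C$ depends only on the constant $b$ in (2.2).*

*Proof.* For finite $A$, combine Theorems 3.1 and 5.1. In general, $\operatorname{Ent}(A)$ and $J(A)$ are the suprema of their values on finite subsets. For $J$ this follows by monotone convergence along increasing finite sets whose union is dense in $A$. $\square$

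**Theorem 6.2.** *If $J(A)<\infty$, then $\mu_A\ll\nu_A$. If $J(A)=\infty$, then $\mu_A$ is singular with respect to every Gaussian measure on $\mathbb R^A$.*

*Proof.* The first statement follows from Theorem 6.1.

Suppose that $J(A)=\infty$. By Theorem 5.1 there are finite sets $A^n\subset A$ with $K_n=K(H_{A^n})\to\infty$. The statistics $S_n$ of Proposition 3.2 are functions of the curve on $A^n$. The ratio $S_n/(2K_n^2)$ tends to 1 in $L^2(\mu_A)$ and to 0 in $L^2(\nu_A)$. Passing to an almost surely convergent subsequence shows that $\mu_A\perp\nu_A$.

Now let $\nu'$ be a Gaussian measure such that $\varrho=\mu_A\wedge\nu'$ is nonzero. Consider polynomials $Q$ of degree at most 2 in finitely many coordinates. Under both $\mu_A$ and $\nu'$, these are $L^2$-limits of polynomials of degree at most 4 in Gaussian variables. Choose $\delta$ in (B.7) so that the bound there is less than half the mass of $\varrho$. It follows that $\|Q\|_{L^2(\mu_A)}$ and $\|Q\|_{L^2(\nu')}$ are both comparable to $\|Q\|_{L^2(\varrho)}$, uniformly in $Q$.

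The norms in $L^2(\mu_A)$ and $L^2(\nu_A)$ are comparable too. To check this, expand $Q$ in $1$, $X_i$, $X_i^2-1$ and $X_iX_j$ with $i<j$. The covariance matrix of $(X_i,X_i^2-1)$ has bounded entries and determinant $2+2\epsilon_i^2$.

So $\nu'$ and $\nu_A$ induce comparable norms on quadratic polynomials. We finish as in Feldman's theorem [7]. On a finite subset of $A$, choose coordinates $y_a$ that are standard normal under $\nu_A$, and independent $N(m_a,v_a)$ under $\nu'$. Apply the comparison to
$$y_a-m_a,\qquad\sum m_ay_a,\qquad\sum(v_a+m_a^2-1)(y_a^2-1).$$
It shows that the $v_a$ are bounded below, and that $\sum m_a^2$ and $\sum(v_a-1)^2$ are bounded, uniformly in the subset. The relative entropy $\frac12\sum(m_a^2+v_a-1-\log v_a)$ is therefore uniformly bounded, and $\nu'\ll\nu_A$. Then $\varrho\ll\nu_A$, which contradicts $\varrho\le\mu_A\perp\nu_A$. $\square$

**Remark 6.1.** Both theorems hold for the truncated error $R_M$ of [13], in which the sum (2.1) starts at $\ell=M$, and for the corresponding truncation of $G$. The constant then depends on $M$ as well. Indeed, $H_A$ is replaced by $(H_A+V)\cap V^\perp$ with $V=\operatorname{span}(\phi_0,\dots,\phi_{M-1})$. By (2.4), this changes $K^2$ by at most $6M$.

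For intervals the criterion is a sum-free condition.

**Corollary 6.3.** *Let $A$ be a finite union of closed intervals. Then $\mu_A\ll\nu_A$ if and only if no three interior points of $A$, not necessarily distinct, form a flat triangle. For $A=[a,a']$ with $a<a'$, this means*
$$a'\le2a\qquad\text{and}\qquad 2\pi/3\notin(a,a').$$

*Proof.* By (2.6), $\Lambda(A_\delta)=\Lambda(A)+O(\delta)$. So $J(A)<\infty$ if and only if $\Lambda(A)=0$, which is the stated condition. In $(a,a')$, the equation $x+y=z$ is solvable exactly when $2a<a'$. The equation $x+y+z=2\pi$ is solvable exactly when $3a<2\pi<3a'$. $\square$

We can also find the largest sets on which absolute continuity holds.

**Corollary 6.4.** *If $A$ is closed and $\mu_A\ll\nu_A$, then $|A|\le\pi/3$. The bound is attained by the sets*
$$\{\gamma\in[0,\pi]:\cos n\gamma\le-\tfrac12\},\qquad n=1,2,\dots$$
*Every closed set attaining it differs from one of these by a null set.*

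*Proof.* Suppose that $\beta=|A|/\pi>0$. By (2.6), $\Lambda(A)=0$. Let $E$ be the set of density points of $A\cup-A$ on the circle. If $x,y\in E$, the continuous function $\mathbf 1_E*\mathbf 1_E$ is positive near $x+y$. So $x+y\in E$ would give $\Lambda(A)>0$. Thus $E+E$ is disjoint from $E$.

Kneser's theorem (Appendix B) yields $\min(1,2\beta)\le1-\beta$, that is, $\beta\le1/3$. If $\beta=1/3$, its equality case shows that $E=\{x:nx\in I\}$ up to a null set, where $I$ is an arc of length $2\pi/3$. The interiors of $I$ and $I+I$ must be disjoint, which forces $I$ to be centered at $\pi$. Conversely, the displayed sets have length $\pi/3$ and satisfy Corollary 6.3. $\square$

## 7. Conclusion

The Rosenblatt-type character of the empirical covariance is not confined to the low multipoles. For spectra satisfying the Assumption, every octave of multipoles near $\ell$ contributes to the squared third cumulant, at leading order in proportion to the measure of flat triangles with sides within $1/\ell$ of $A$. These contributions add up to $J(A)$, which does not depend on the spectrum. Truncating low multipoles reduces the cosmic variance, but it does not change whether the sum converges.

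We have assumed noiseless observation of the whole sphere. We have not studied the reverse relation $\nu_A\ll\mu_A$. It fails at least when $0\in A$, because $\widehat{\mathcal C}(1)\ge0$.

## Appendix A: Examples

The first two examples are under the Assumption.

**Example A.1. Grids of angles.** Let $A$ be a finite union of nondegenerate closed intervals, and let $A^h=A\cap h\mathbb Z$ with $h$ small. Then $\Lambda((A^h)_\delta)$ equals $\Lambda(A)+O(\delta)$ for $\delta\ge h$, and is $O(\delta/h)$ for $\delta<h$. Theorem 6.1 gives
$$\operatorname{Ent}(A^h)=\frac{\Lambda(A)}3\log\frac1h+O\Big(\sqrt{\log(1/h)}\Big).$$
For $A=[60^\circ,180^\circ]$, the regions $\{(x,y)\in A^2:x+y\in A\}$ and $\{(x,y)\in A^2:2\pi-x-y\in A\}$ have areas $\pi^2/18$ and $\pi^2/3$. Hence
$$\Lambda(A)=\frac{3\cdot\pi^2/18+\pi^2/3}{2\pi^2}=\frac14,\qquad\operatorname{Ent}(A^h)\sim\frac1{12}\log\frac1h .$$
On either half of this range, $\operatorname{Ent}(A^h)$ stays bounded.

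**Example A.2. A sequence of angles.** Let $A=\{(\log n)^{-\beta}:n\ge3\}$ with $\beta>0$. For small $\delta$, the set $A_\delta$ contains an interval $[0,a]$ with $a\asymp(\log(1/\delta))^{-\beta}$. Apart from a set of measure $O(\sqrt\delta)$, it is contained in an interval of the same form. So $\Lambda(A_\delta)\asymp(\log(1/\delta))^{-2\beta}$. The law is absolutely continuous for $\beta>1/2$ and singular for $\beta\le1/2$.

**Example A.3. Other settings.** Some restriction on the spectrum is needed. If $f_\ell>0$ decays exponentially, then $u_g$ in (2.5) is analytic, so the vectors attached to any nondegenerate interval span a dense subspace of $L^2(0,\pi)$. Since $\sum\epsilon_\ell^2=\infty$, Proposition 3.2 gives $\mu_A\perp\nu_A$ on every such interval.

The dimension matters too. A standardized $\chi^2_n$ variable has relative entropy of order $1/n$, and on $\mathbb S_k$ the multiplicities are of order $\ell^{k-1}$. For $k\ge3$ these entropies are summable, so absolute continuity holds for every $A$, as in Kakutani's theorem [10]. The sphere $\mathbb S_2$ is the borderline case.

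## Appendix B: Some formulae

**1. Legendre functions** [21, (4.24.2), Theorems 7.3.3 and 8.21.13]. We have $|\phi_\ell|\le C$ and
$$L\phi_\ell=\lambda_\ell^2\phi_\ell,\qquad L=-\frac{d^2}{d\theta^2}-\frac1{4\sin^2\theta}. \tag{B.1}$$
Interpolating for the first derivative and then differentiating the equation gives
$$|\phi_\ell^{(i)}(\theta)|\le C_i\lambda_\ell^i\qquad\text{for }1/\lambda_\ell\le\theta\le\pi-1/\lambda_\ell. \tag{B.2}$$
Also $|\phi_\ell-c_\ell|\le C\min\{1,(\lambda_\ell\sin\theta)^{-1}\}$, and hence
$$\|\phi_\ell-c_\ell\|^2\le C/\lambda_\ell. \tag{B.3}$$
The orthogonality of associated Legendre functions gives, for $h=\sum a_jp_j$,
$$\int_{-1}^1(1-t^2)^i|h^{(i)}|^2dt=\sum_{j\ge i}\frac{(j+i)!}{(j-i)!}\,a_j^2\le\sum_j\lambda_j^{2i}a_j^2. \tag{B.4}$$

**2. The Carleson–Hunt inequality** [8].
$$\int_0^{2\pi}\sup_n\Big|\sum_{\ell\le n}a_\ell e^{i\ell\theta}\Big|^2d\theta\le C\sum|a_\ell|^2. \tag{B.5}$$

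**3. A trigonometric series.** Since $\binom{2\ell}\ell4^{-\ell}=(\pi\lambda_\ell)^{-1/2}+O(\lambda_\ell^{-3/2})$, comparison with the binomial series of $(1-e^{is})^{-1/2}$ gives, for $0<|s|\le\pi$,
$$\sum_{\ell\ge0}\lambda_\ell^{-1/2}\cos(\lambda_\ell s-\pi/4)=\sqrt{\pi/|s|}\;\mathbf 1_{\{s>0\}}+O(1). \tag{B.6}$$

**4. The Carbery–Wright inequality** [4]. If $Q$ is a polynomial of degree at most $k$ in Gaussian variables, or an $L^2$-limit of such polynomials, then
$$\mathbb P(|Q|<\delta\|Q\|_2)\le Ck\,\delta^{1/k}. \tag{B.7}$$

**5. Kneser's theorem** [12]. Let $E$ be a subset of the circle with normalized measure $\beta>0$. Then $E+E$ has inner measure at least $\min(1,2\beta)$. If equality holds and $2\beta<1$, then $E$ coincides up to a null set with $\{x:nx\in I\}$, for some integer $n\ge1$ and some arc $I$ of normalized measure $\beta$.
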